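# Min–Max Workload Allocation with Unknown Call Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the queueing allocation model of Barros and Frenk, in which calls are assigned at random to $m$ facilities and service times are distances. We ask how much is lost if the assignment policy must be fixed without knowing the call rates. The loss is the factor by which the rates must be reduced to match either the stability or the maximum workload of the optimal policy. Over all metric layouts, the worst-case losses have orders $m^{1/2}$ and $m^{2/3}$, and inverse-square and inverse-cube gravity rules attain them. In Euclidean space of fixed dimension $d\ge2$, both losses are determined up to constant factors for every $m$ and every bound on the ratio of the longest to the shortest service time. For planar layouts in which this ratio is at most $m$, the orders are $m^{2/5}(\log m)^{1/5}$ and $m^{6/11}(\log m)^{2/11}$. Finally, if only the total rate is unknown and $K$ policies may be prepared, the worst-case workload loss over all layouts has order $m^{1/(2K+1)}$.

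**Key Words.** Generalized fractional programming, stochastic queue location, oblivious assignment, gravity rules.

## 1. Introduction

Let $b_i$, $i\in I:=\{1,\dots,m\}$, be distinct facilities and let $a_j$, $j\in J:=\{1,\dots,l\}$, be distinct demand points in a space with metric $s$, with all $s_{ij}:=s(b_i,a_j)$ positive. We call these data a *layout* and call $\max s_{ij}/\min s_{ij}$ its *spread*. The demand points generate independent Poisson streams of calls with rates $\lambda_j\ge0$. The single server of facility $i$ needs the round-trip time $s_{ij}$ for a call from $a_j$. A *policy* sends such a call to facility $i$ with probability $x_{ij}$, so the set of policies is

$$\mathscr X:=\Big\{x\in\mathbb R^{ml}\ \Big|\ x\ge0,\ \sum_{i}x_{ij}=1\text{ for every }j\in J\Big\}.$$

Each facility is then an M/G/1 queue. With

$$\rho_i(x,\lambda):=\sum_j\lambda_js_{ij}x_{ij},\qquad u_i(x,\lambda):=\tfrac12\sum_j\lambda_js_{ij}^2x_{ij},$$

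its mean workload is $u_i/(1-\rho_i)$ if $\rho_i<1$ and $+\infty$ otherwise. Denoting the largest of the $m$ workloads by $h(x,\lambda)$, consider the problem

$$(\mathrm Q_\lambda)\qquad \vartheta(\lambda):=\min_{x\in\mathscr X}h(x,\lambda).$$

Barros and Frenk (Ref. 1, Section 4) introduced this generalized fractional program for points in the plane. They showed that the Dinkelbach-type algorithm of Crouzeix, Ferland, and Schaible (Ref. 2) solves it even when the constraints $\rho_i<1$ are omitted from the subproblems.

The resulting policy depends on all the rates. We ask how well one can do with a policy chosen from the layout alone. Since $h(x,\lambda)$ may be infinite while $\vartheta(\lambda)$ is finite, we measure the loss on the scale of the rates. The *stability factor* and the *workload factor* of a policy $x$ are

$$R_1(x):=\inf\{R>0\mid h(x,\lambda/R)<\infty\text{ whenever }\vartheta(\lambda)<\infty\},$$

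$$R_2(x):=\inf\{R>0\mid h(x,\lambda/R)\le\vartheta(\lambda)\text{ for every }\lambda\ge0\}.$$

This type of comparison is standard in oblivious network routing (Refs. 3 and 4). The closest earlier result is due to Christodoulou, Koutsoupias, and Kovács (Ref. 5), who study fractional scheduling with arbitrary processing times. In our terms, they prove that taking $x_{ij}$ proportional to $s_{ij}^{-2}$ gives $R_1(x)\le(m+1)/2$, and that no rule treating each task separately has a better guarantee. Min–max loads given by distances have been studied for known demands (Refs. 6 and 7). We know of no earlier sublinear bound on either factor for metric or planar layouts.

In Section 2, we show that in every metric the inverse-square rule has $R_1\le6m^{1/2}$ and the inverse-cube rule has $R_2\le\frac92m^{2/3}$. Section 3 introduces a rule adapted to Euclidean layouts. In Section 4, we prove that the first two bounds have the best possible order, even on a line, if the spread is unrestricted. We also determine the worst-case order of both factors for every $m$, every bound $\Delta$ on the spread, and every fixed dimension $d\ge2$. This is the main result (Proposition 4.2). In the plane it reads as follows, with $\Lambda:=\log_2(2\Delta/\Delta_0)$.

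| Factor | $\Delta_0$ | Order for $\Delta\le\Delta_0$ | Order for $\Delta>\Delta_0$ |
|---|---|---|---|
| Stability | $m^{3/5}$ | $\Delta^{2/3}$ | $\min\{m^{2/5}\Lambda^{1/5},\ m^{1/2}\}$ |
| Workload | $m^{5/11}$ | $\Delta^{6/5}$ | $\min\{m^{6/11}\Lambda^{2/11},\ m^{2/3}\}$ |

Finally, Section 5 treats the case in which the rates are known up to a common multiple.

## 2. Loss Factors and Gravity Rules

We first eliminate the rates from the definitions of $R_1$ and $R_2$. For a positive $m\times l$ matrix $c$, put

$$F_c(x,\lambda):=\max_i\sum_j\lambda_jc_{ij}x_{ij},\qquad \Gamma(x,c):=\max_{i\in I}\sum_{k\in I}\max_{j\in J}\frac{x_{ij}c_{ij}}{c_{kj}}.$$

For $\mu>0$, let $c^\mu_{ij}:=s_{ij}+s_{ij}^2/(2\mu)$. Since $u_i=0$ implies $\rho_i=0$, the inequality $\rho_i+u_i/\mu\le1$ forces $\rho_i<1$. This is the observation underlying Lemma 4.2 of Ref. 1, and it gives

$$h(x,\lambda)\le\mu\iff F_{c^\mu}(x,\lambda)\le1. \tag{1}$$

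In particular, these level sets are compact, and the minimum in $(\mathrm Q_\lambda)$ is attained.

**Lemma 2.1.** The smallest $R$ satisfying $F_c(x,\lambda)\le RF_c(y,\lambda)$ for all $y\in\mathscr X$ and $\lambda\ge0$ is $\Gamma(x,c)$.

**Proof.** For every $i$,

$$\sum_j\lambda_jc_{ij}x_{ij}=\sum_k\sum_j(\lambda_jc_{kj}y_{kj})\frac{x_{ij}c_{ij}}{c_{kj}}\le F_c(y,\lambda)\,\Gamma(x,c).$$

Conversely, let $i$ and $j(k)$, $k\in I$, attain the maxima in $\Gamma(x,c)$, and set $\lambda_j:=\sum_{k:\,j(k)=j}1/c_{kj}$. If $\lambda_j>0$, take $y_{kj}:=1/(\lambda_jc_{kj})$ when $j(k)=j$ and $y_{kj}:=0$ otherwise. Complete $y$ arbitrarily to a policy. Then $F_c(y,\lambda)=1$ and $F_c(x,\lambda)\ge\Gamma(x,c)$. □

From now on, $q\in\{1,2\}$, and $s^q$ denotes the matrix $(s_{ij}^q)$. Define

$$\psi_q(r):=\max\{r,r^q\},\qquad \Psi_q(x):=\max_i\sum_k\max_j\ x_{ij}\,\psi_q(s_{ij}/s_{kj}).$$

**Lemma 2.2.** Every policy $x$ satisfies

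$$1\le\max\{\Gamma(x,s),\Gamma(x,s^q)\}\le R_q(x)\le\Psi_q(x).$$

**Proof.** The first inequality follows by taking $y=x$ in Lemma 2.1. The value $h(x,\lambda)$ is finite exactly when $F_s(x,\lambda)<1$. Since $F_c$ is homogeneous in $\lambda$, Lemma 2.1 gives $R_1(x)=\Gamma(x,s)$. In the same way, (1) gives

$$R_2(x)=\sup_{\mu>0}\Gamma(x,c^\mu).$$

The quotient $c^\mu_{ij}/c^\mu_{kj}$ lies between $s_{ij}/s_{kj}$ and its square, and it tends to these two values as $\mu\uparrow\infty$ and $\mu\downarrow0$. The result follows. □

Rules that weight the facilities by a negative power of the distance are known in location theory as gravity rules (Ref. 8). The triangle inequality yields the following bound for two of them.

**Proposition 2.1.** For any layout, let

$$x_{ij}:=s_{ij}^{-(q+1)}/Z_j,\qquad Z_j:=\sum_ks_{kj}^{-(q+1)}.$$

Then $R_q(x)\le3(1+1/q)\,m^{q/(q+1)}$.

**Proof.** Fix $i$ and list the facilities by increasing distance from $b_i$. Let $k$ be the $n$th in this list, let $j\in J$, and put

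$$v:=\min\{s_{ij},s_{kj}\},\qquad w:=\max\{s_{ij},s_{kj}\}.$$

Whichever distance is the larger, we have

$$x_{ij}\psi_q(s_{ij}/s_{kj})=1/(Z_jv^qw).$$

The first $n$ facilities lie within $s(b_i,b_k)\le2w$ of $b_i$, and hence within $3w$ of $a_j$. Therefore,

$$Z_j\ge v^{-(q+1)}\quad\text{and}\quad Z_j\ge n(3w)^{-(q+1)}.$$

The geometric mean of these bounds, with weights $q/(q+1)$ and $1/(q+1)$, gives $Z_jv^qw\ge n^{1/(q+1)}/3$. Thus

$$\Psi_q(x)\le3\sum_{n=1}^mn^{-1/(q+1)}\le3(1+1/q)\,m^{q/(q+1)}.\qquad\square$$

For a given layout, minimizing $\Psi_q$ over $\mathscr X$ is a linear program. Since $\Psi_1=R_1$ and $\Psi_2\le2R_2$, it yields the best stability factor exactly and the best workload factor to within a factor of 2. This is a simple counterpart of the linear programming approach to oblivious routing in Ref. 4.

## 3. Assignment Rule for Euclidean Layouts

In this section, the layout lies in $\mathbb R^d$, the metric is Euclidean, and the spread is at most $\Delta$. Since $\Psi_q$ depends only on ratios of distances, we may assume that $1\le s_{ij}\le\Delta$. Here and in Section 4, $C$ denotes positive constants that depend only on $d$ and may change from line to line.

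Fix $q$ and a parameter $\omega\ge1$, which represents the factor we aim for. Put

$$P:=\omega^{1/q},\qquad T:=\min\{\Delta,m/\omega\},\qquad L:=\log_2(2\Delta/T),\qquad \Phi:=L\,(T/P)^{d-1}\,T^q/\omega^2. \tag{2}$$

We call $\omega$ *admissible* if $P\le T$.

If only demand point $j$ is active, the system can be stabilized exactly for rates below $\kappa_j:=\sum_k1/s_{kj}$. We use this number to rescale the distances from $a_j$:

$$\sigma_j:=\max\{1,\omega/\kappa_j\},\qquad \nu_j:=\max\{1,\kappa_j/\omega\},\qquad t_{kj}:=s_{kj}/\sigma_j.$$

Since $\kappa_j\ge m/\Delta$, these quantities satisfy

$$\sum_k1/t_{kj}=\omega\nu_j,\qquad 1\le\sigma_j\le\Delta/T,\qquad \nu_j\ge m/(\omega T). \tag{3}$$

The calls from $a_j$ are assigned by the first applicable step below, and the number of that step is called the *class* of $j$.

**Assignment Rule**

Step 1. If $\min_kt_{kj}<1$, use a nearest facility.

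Step 2. If $\sum_{k:\,t_{kj}\le24P}1/t_{kj}\ge\omega\nu_j/2$, use the facilities with $t_{kj}\le24P$, with probabilities proportional to $1/t_{kj}$.

Step 3. If at least $P\nu_j$ facilities have $t_{kj}\le P$, use the facilities with $t_{kj}\le2P$, with equal probabilities.

Step 4. Use the facilities with $t_{kj}\le2T$, with probabilities proportional to $1/t_{kj}$.

The facilities excluded in Step 4 contribute at most $m/(2T)\le\omega\nu_j/2$ to the sum in (3). Hence the rule is well defined, and

$$x_{ij}\le2/(\omega\nu_jt_{ij}),\qquad\text{for }j\text{ of class 2 or 4}. \tag{4}$$

To analyze the rule, we compare demand points that use a common facility $i$. Suppose that $t_{ij}\le E$, $t_{ij^*}\le E$, and $\sigma_{j^*}=\theta\sigma_j$ with $\theta\ge1$. From $s_{kj^*}\le s_{ij^*}+s_{ij}+s_{kj}$, we obtain

$$t_{kj^*}\le3\max\{E,\ t_{kj}/\theta\},\qquad\text{for every }k\in I. \tag{5}$$

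**Lemma 3.1.** Fix $i\in I$ and $E>0$. For each $k$ in a subset of $I$, let $j(k)$ be a demand point with $t_{i,j(k)}\le E$. Then

$$\sum_k\frac1{\nu_{j(k)}\max\{E,\ t_{k,j(k)}\}}\le3\omega.$$

**Proof.** Among the $j(k)$, choose $j^*$ with the smallest $\kappa_j$. It has the largest $\sigma_j$ and the smallest $\nu_j$. By (5), the sum is at most $3\sum_k1/(\nu_{j^*}t_{kj^*})$, and (3) applies. □

The purpose of Step 2 is to ensure that the class 3 points using a given facility all have comparable scales.

**Lemma 3.2.** If $j$ and $j^*$ are of class 3 and $x_{ij},x_{ij^*}>0$, then $\sigma_{j^*}<12\sigma_j$.

**Proof.** Suppose that $\theta:=\sigma_{j^*}/\sigma_j\ge12$. Then $\sigma_{j^*}>1$, so $\nu_{j^*}=1$ and $\sum_k1/t_{kj^*}=\omega$. Applying (5) with $E=2P$ gives

$$\sum_{k:\,t_{kj}>2P\theta}1/t_{kj}\le3\omega/\theta\le\omega/4.$$

Since Step 2 does not apply to $j$,

$$\sum_{k:\,t_{kj}>24P}1/t_{kj}>\omega/2.$$

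Consequently, more than $6P\omega$ facilities satisfy $24P<t_{kj}\le2P\theta$. By (5), each of them has $t_{kj^*}\le6P$. This gives $\sum_k1/t_{kj^*}>\omega$, a contradiction. □

In the next proof, we use the fact that for $V\le U$ a ball of radius $U$ in $\mathbb R^d$ can be partitioned into at most $C(U/V)^d$ cells of diameter at most $V$.

**Proposition 3.1.** For a Euclidean layout of spread at most $\Delta$ and an admissible $\omega$, the policy $x$ given by the assignment rule satisfies

$$R_q(x)\le C\omega(1+\Phi).$$

**Proof.** Fix $i$. For each $k$, choose $j=j(k)$ maximizing $x_{ij}\psi_q(t_{ij}/t_{kj})$, and denote the maximum by $\xi_k$. By Lemma 2.2, it suffices to bound $\sum_k\xi_k$. We discard the zero terms and divide the others according to the class of $j(k)$. Below, $j$ always stands for $j(k)$.

*Class 1.* Here $\sigma_j>1$, so $\nu_j=1$. Also $t_{ij}\le\min\{1,t_{kj}\}$, and hence

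$$\xi_k=t_{ij}/t_{kj}\le1/\max\{1,t_{kj}\}.$$

By Lemma 3.1 with $E=1$, these terms sum to at most $3\omega$. In all remaining classes we have $t_{kj}\ge1$.

*Class 2.* Put $E:=24P$, so that $E^q=24^q\omega$. By (4),

$$\xi_k\le\frac{2\max\{1,E/t_{kj}\}^{q-1}}{\omega\nu_jt_{kj}}\le\frac{2\cdot24^q}{\nu_j\max\{E,t_{kj}\}}.$$

By Lemma 3.1, these terms sum to at most $C\omega$.

*Class 3.* We have $t_{ij}\le2P$ and $x_{ij}=1/n_j$, where $n_j\ge P\nu_j$ counts the facilities within $2P\sigma_j$ of $a_j$. If $t_{kj}>P$, then

$$\xi_k\le\frac4{\nu_jt_{kj}}\le\frac8{\nu_j\max\{2P,t_{kj}\}},$$

and Lemma 3.1 bounds the sum of these terms by $24\omega$.

If $t_{kj}\le P$, then $\xi_k\le(2P)^q/n_j\le4\omega/n_j$. Let $\sigma$ be the smallest $\sigma_j$ among these terms. By Lemma 3.2, the corresponding facilities $b_k$ lie within $36P\sigma$ of $b_i$. Partition this ball into at most $C$ cells of diameter at most $P\sigma$. Suppose that a cell contains $n$ of these facilities and that $b_k$ is one of them. Then all $n$ lie within $2P\sigma_j$ of $a_j$, so $n_j\ge n$. Each cell therefore contributes at most $4\omega$, and the total is at most $C\omega$.

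*Class 4.* By (4),

$$\xi_k\le\frac{2\max\{1,2T/t_{kj}\}^{q-1}}{\omega\nu_jt_{kj}}.$$

If $t_{kj}>P/2$, then $P\le T$ and (3) give

$$\xi_k\le\frac{16T^{q-1}}{\omega^2\nu_j}\le\frac{16T^q}{\omega m}.$$

These terms sum to at most $16T^q/\omega\le16\omega\Phi$.

If $t_{kj}\le P/2$, then $\xi_k\le4T^{q-1}/(\omega\nu_j)$. Group these terms by $r:=\lfloor\log_2\sigma_j\rfloor$. By (3), there are at most $L$ groups. The facilities of group $r$ lie within $5T2^r$ of $b_i$, and we partition this ball into at most $C(T/P)^d$ cells of diameter at most $2^rP/2$.

Suppose that a cell contains $n$ facilities of the group and that $b_k$ is one of them. Then all $n$ lie within $P\sigma_j$ of $a_j$. Since Step 3 does not apply to $j$, we have $n<P\nu_j$. The sum of $1/\nu_{j(k)}$ over the cell is therefore at most $P$. All groups together contribute at most

$$CL(T/P)^d\,P\,T^{q-1}/\omega=C\omega\Phi.$$

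Adding the four classes proves the result. □

Once $\omega$, $\Delta$, and the unit of length are fixed, the rule uses only the distances from the calling point to the facilities. Like the gravity rules, it is therefore task-independent in the sense of Ref. 5. The lower bounds of the next section also hold for policies that depend on the entire layout.

## 4. Worst-Case Layouts

The layouts below consist of a large central depot and many small stations, each with a demand point beside it. If only one demand point is active, its calls should use the depot. If all are active, each should use its own station. The stations are spaced so that sharing calls among neighbors does not resolve this conflict.

**Proposition 4.1.** Let $d\ge2$, and let $\omega$ be admissible with $\Phi\ge1$. Then some layout in $\mathbb R^d$ with $m$ facilities and spread at most $C\Delta$ satisfies

$$R_q(x)\ge\omega/C,\qquad\text{for every }x\in\mathscr X.$$

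If also $L\ge\omega^2$, the layout can be chosen on a line.

**Proof.** Since $R_q\ge1$, for $\omega<8$ any collinear layout of spread at most 2 will do. Assume that $\omega\ge8$, and put

$$g:=P^{1-1/d},\qquad N:=\lceil\omega^2/(8T^{q-1})\rceil,\qquad \nu:=\lceil m/(\omega T)\rceil.$$

Since $m\ge\omega T$ and $T^q\ge\omega$, we have

$$\nu\le\frac{2m}{\omega T},\qquad \nu N\le\frac{m\omega}{4T^q}+\frac{2m}{\omega T}\le\frac m2. \tag{6}$$

Let $e$ be the first unit vector. For $r=0,\dots,\lceil L\rceil-1$, the *sites* of layer $r$ are the points

$$2^r(4Te+gz),\qquad z\in\{0,\dots,\lfloor T/g\rfloor\}^d.$$

There are at least $L(T/g)^d=\Phi\omega^2/T^{q-1}$ sites in all, so we can select $N$ of them. If $L\ge\omega^2$, we select only sites with $z=0$, which makes the layout collinear.

Place $\nu$ facilities at each selected site and all remaining facilities at the origin. By (6), the origin receives at least $m/2$. Coincident facilities will be separated at the end. If the $j$th selected site is in layer $r$, put $\tau_j:=2^r$ and obtain $a_j$ by translating the site by $\tau_je/2$. The following properties hold.

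(a) The distance from $a_j$ to its own site is $\tau_j/2$. Its distance to a site of the same layer whose index differs by $z\ne0$ is at least $\tau_jg\|z\|_\infty/2$.

(b) The distances from $a_j$ to the origin and to the sites of other layers exceed $T\tau_j$. Indeed, the first coordinate of $a_j$ lies in $[4T\tau_j,\ 5.5T\tau_j]$, while those of the other points are at most $2.5T\tau_j$ or at least $8T\tau_j$.

(c) The point $a_j$ and its site have norm at most $6\sqrt d\,T\tau_j$.

Since $1\le\tau_j\le2^L=2\Delta/T$, all service times lie between $1/2$ and $C\Delta$.

Let $I_j:=\{i\mid s_{ij}\le P\tau_j\}$. By (a) and (b), these facilities are in the layer of $a_j$, at index differences with $\|z\|_\infty\le2P^{1/d}$. At most $Cn^{d-1}$ indices have $\|z\|_\infty=n\ge1$. As $d\ge2$, it follows that

$$\sum_{i\in I_j}\frac{\tau_j}{s_{ij}}\le2\nu+\frac{C\nu}g\sum_{1\le n\le2P^{1/d}}n^{d-2}\le C\nu. \tag{7}$$

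Now let $x\in\mathscr X$ and $R:=\max\{\Gamma(x,s),\Gamma(x,s^q)\}$. We write

$$N=\sum_{i,j}x_{ij}=X_0+X_1+X_2,$$

where $X_0$ collects the terms with $i\in I_j$, $X_2$ those with $b_i$ at the origin, and $X_1$ the rest.

Choosing the same $j$ for every $k$ in $\Gamma(x,s)$ and using (c), we obtain

$$R\ge x_{ij}s_{ij}\sum_k\frac1{s_{kj}}\ge\frac{x_{ij}s_{ij}m}{CT\tau_j}.$$

By (7) and (6), this gives $X_0\le CNRT\nu/m\le CNR/\omega$.

Next, in $\Gamma(x,s^q)$, choose for every facility $k$ at a selected site the demand point beside it. This shows that

$$R\ge\nu\sum_jx_{ij}(s_{ij}/\tau_j)^q,\qquad\text{for every }i. \tag{8}$$

Summing (8) over the $\nu N$ facilities at the selected sites gives $\nu NR\ge\nu P^qX_1$, so $X_1\le NR/\omega$. Summing it over the facilities at the origin and using (b) gives $mR\ge\nu T^qX_2$, so

$$X_2\le\omega R/T^{q-1}\le8NR/\omega.$$

Hence $N\le CNR/\omega$, that is, $R\ge\omega/C$.

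Finally, make the facilities distinct by moving each by at most $1/4$ in the direction $e$. Every $s_{ij}$ is multiplied by a number in $[1/2,3/2]$. Thus the spread grows by a factor of at most 3, and $R$ decreases by a factor of at most 9. Lemma 2.2 completes the proof. □

Take $d=2$, $\omega=m^{q/(q+1)}$, and $\Delta$ sufficiently large. Then $P=T$, $L\ge\omega^2$, and $\Phi\ge1$. Hence both orders in Proposition 2.1 are best possible, even on a line.

To state the main result, let $\mathscr R_q(m,\Delta)$ be the supremum of $\inf_{x\in\mathscr X}R_q(x)$ over all Euclidean layouts in $\mathbb R^d$ with $m$ facilities, any finite number of demand points, and spread at most $\Delta$. Define

$$\beta:=d+q+1+\frac{d-1}q,\qquad \gamma:=\frac{d+q-1}\beta,\qquad \Lambda:=\log_2\frac{2\Delta}{m^{1-\gamma}},$$

$$\Omega_q(m,\Delta):=\begin{cases}\Delta^{\gamma/(1-\gamma)},&\text{if }\Delta\le m^{1-\gamma},\\[2pt] \min\{m^\gamma\Lambda^{1/\beta},\ m^{q/(q+1)}\},&\text{if }\Delta>m^{1-\gamma}.\end{cases}$$

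**Proposition 4.2.** For every $d\ge2$ there is a constant $C$ such that, for $q\in\{1,2\}$ and all $m\ge1$ and $\Delta\ge1$,

$$\Omega_q(m,\Delta)/C\le\mathscr R_q(m,\Delta)\le C\,\Omega_q(m,\Delta).$$

**Proof.** Since $q\beta-(q+1)(d+q-1)=q$, we have $\gamma<q/(q+1)$, or equivalently $\gamma/(1-\gamma)<q$. Take $\omega:=\Omega_q(m,\Delta)$, and rewrite (2) as

$$\Phi=L\,(T^\gamma/\omega^{1-\gamma})^\beta.$$

If $\Delta\le m^{1-\gamma}$, then $\omega\le m^\gamma$. Thus $T=\Delta\ge P$, $L=1$, and $\Phi=1$.

If $\Delta>m^{1-\gamma}$, then $m^\gamma\le\omega\le m^{q/(q+1)}$. Thus $T=m/\omega\ge P$, and

$$L=\Lambda+\log_2(\omega/m^\gamma)\in[\Lambda,2\Lambda],\qquad \Phi=L(m^\gamma/\omega)^\beta\ge L/\Lambda\ge1.$$

Moreover, if $\omega=m^\gamma\Lambda^{1/\beta}$, then $\Phi\le2$.

In all cases, $\omega$ is admissible, and either $\Phi\le2$ or $\omega=m^{q/(q+1)}$. The upper bound follows from Proposition 3.1 in the first case and from Proposition 2.1 in the second.

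Since $\Phi\ge1$, Proposition 4.1 provides a constant $C_0\ge1$, depending only on $d$, such that

$$\mathscr R_q(m,C_0\Delta)\ge\Omega_q(m,\Delta)/C_0,\qquad\text{for all }\Delta\ge1.$$

As a function of $\log\Delta$, the quantity $\log\Omega_q$ is continuous and piecewise differentiable with derivative in $[0,2]$. For $\Delta\ge C_0$, we therefore obtain

$$\mathscr R_q(m,\Delta)\ge\Omega_q(m,\Delta/C_0)/C_0\ge\Omega_q(m,\Delta)/C_0^3.$$

For $\Delta<C_0$, we have $\Omega_q\le C_0^2$. A single demand point with all facilities on a circle around it has spread 1 and shows that $\mathscr R_q\ge1$. □

For $d=2$, the pair $(\beta,\gamma)$ equals $(5,\,2/5)$ for stability and $(11/2,\,6/11)$ for workload, which gives the table in Section 1. In particular, planar layouts reach the orders of Proposition 2.1 only when the spread is exponential in a power of $m$. The hypothesis $d\ge2$ is needed in (7), where a harmonic sum appears for $d=1$. We do not determine the exact order for collinear layouts of bounded spread.

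## 5. Call Rates with Known Proportions

Suppose now that the rates are $\eta\lambda$, where $\lambda\ne0$ is known and the intensity $\eta>0$ varies. Write

$$\rho(x):=\max_i\rho_i(x,\lambda),\qquad u(x):=\max_iu_i(x,\lambda),$$

and let $\rho^*,u^*>0$ be their minima over $\mathscr X$. A minimizer of $\rho$ is stable whenever any policy is, so only the workload is at issue. The difficulty is that $u$ governs the workload in light traffic and $\rho$ governs it in heavy traffic.

We allow $K$ policies $x^1,\dots,x^K$ to be prepared, and the best of them is used at each intensity. The *factor* of this family is the infimum of all $R>0$ such that

$$\min_{1\le p\le K}h(x^p,\eta\lambda/R)\le\vartheta(\eta\lambda),\qquad\text{for every }\eta>0. \tag{9}$$

The factor is at least 1, and for $K=1$ no knowledge of $\eta$ is needed.

The next lemma truncates one optimal policy and completes it with another. A construction of this kind was used for other scheduling criteria by Stein and Wein (Ref. 9).

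**Lemma 5.1.** For every $\alpha>0$, some policy $x$ satisfies

$$\rho(x)\le(1+\alpha)\rho^*,\qquad u(x)\le(1+m/\alpha^2)u^*.$$

**Proof.** Let $y$ minimize $\rho$, let $z$ minimize $u$, and put

$$\theta:=\frac{2mu^*}{\alpha^2\rho^*},\qquad \pi_j:=\sum_{i:\,s_{ij}>\theta}y_{ij}.$$

Define $x_{ij}:=y_{ij}+\pi_jz_{ij}$ if $s_{ij}\le\theta$, and $x_{ij}:=\pi_jz_{ij}$ otherwise. Then $x\in\mathscr X$ and $u(x)\le\theta\rho^*/2+u^*$, which is the second assertion.

Since $\sum_j\lambda_j\pi_j\le m\rho^*/\theta$, the Cauchy–Schwarz inequality gives, for every $i$,

$$\sum_j\lambda_j\pi_jz_{ij}s_{ij}\le(m\rho^*/\theta)^{1/2}(2u^*)^{1/2}=\alpha\rho^*.$$

This proves the first assertion. □

**Proposition 5.1.** Let $m,K\ge1$. For every layout and every $\lambda\ne0$, some family of $K$ policies has factor at most $4m^{1/(2K+1)}$. For a suitable planar layout, with no restriction on its spread, and a suitable $\lambda$, every family of $K$ policies has factor at least $m^{1/(2K+1)}/11$.

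**Proof.** For the upper bound, put $\omega:=m^{1/(2K+1)}$, and let $x^p$ minimize $u(x)$ subject to $\rho(x)\le2\omega^p\rho^*$. We claim that for every policy $y$ there is an index $p$ with

$$\rho(x^p)\le2\omega\rho(y),\qquad u(x^p)\le2\omega u(y). \tag{10}$$

If $\rho(y)\le2\omega^K\rho^*$, the least $p\ge1$ with $\rho(y)\le2\omega^p\rho^*$ has this property. Otherwise $\rho(x^K)\le\rho(y)$, and Lemma 5.1 with $\alpha=\omega^K$ gives $u(x^K)\le(1+\omega)u^*$. This proves the claim.

Let $y$ be optimal for $\eta\lambda$, with finite value $\mu$. Then $\eta\rho(y)\le1$ and $\eta u(y)\le\mu$. By (10), $F_{c^\mu}(x^p,\eta\lambda)\le4\omega$, and (1) gives (9) with $R=4\omega$.

For the lower bound, put instead $\omega:=(m/(3K))^{1/(2K+1)}$. Since $(3K)^{1/(2K+1)}\le3/2$, it suffices to show that (9) implies $R\ge\omega/7$, and we may assume that $\omega\ge1$.

For $p=1,\dots,K$, form a group consisting of a demand point with rate $\omega^{2-2p}$, one *near* facility at distance $\omega^{p-1}$ from it, and $\lceil\omega^{2K+2-p}\rceil$ *far* facilities at distance $\omega^{K+p}$ from it. This uses at most $3K\omega^{2K+1}=m$ facilities. Place the groups and any unused facilities so that each demand point is at distance at least $D:=(2m\omega^{3K})^{1/2}$ from all facilities outside its group.

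For $r=0,\dots,K$, let $y^r$ use the far facilities uniformly in the groups $p\le r$ and the near facility in the other groups. Direct substitution gives

$$\rho(y^r)\le\omega^{-r},\qquad u(y^r)\le\omega^r/2.$$

At the intensity $\eta_r:=\omega^r/2$, we thus have $\vartheta(\eta_r\lambda)\le\omega^{2r}/2$. By (9), for each $r$ some member $x$ of the family satisfies

$$\rho(x)\le2R\omega^{-r},\qquad u(x)\le R\omega^r.$$

One member must do so for two indices $r<r'$. With $p:=r+1$, this member has

$$\rho(x)\le2R\omega^{-p},\qquad u(x)\le R\omega^{p-1}.$$

Consider a call of group $p$. By the first inequality, it goes to its near facility with probability at most $2R/\omega$. By the second, it goes to one of its far facilities with probability at most

$$2\omega^{2K+2-p}\cdot2R\omega^{p-1}/\omega^{2K+2}=4R/\omega,$$

and it leaves its group with probability at most $2mR\omega^{3p-3}/D^2\le R/\omega$. Therefore $1\le7R/\omega$. □

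The family in the upper bound is obtained from $K+1$ linear programs, and that part of the proof does not use the triangle inequality. Since the constants do not depend on $K$, a number of policies of order $\log m$ is sufficient, and in the worst case necessary, to keep the factor bounded over all intensities.
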